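# Resource Bounded Next Value Learning with Infinitely Many Errors

Claude

*Autonomous unpublished manuscript*

**The Exact Price of Long Term Memory**

## Abstract

Kaufmann and Stephan showed that a class of binary functions can be predicted with finitely many errors, using polynomial working space and long term memory, iff it is uniformly in PSPACE. This paper extends their theorem to every error rate and determines how much memory the extension costs. Let $n$ be the size of the current argument. For every $\varepsilon>0$, one learner working in polynomial space makes, on every function, at most $2+\varepsilon$ times as many errors as any learner with given polynomial bounds, plus a constant. If the competitors have $l(n)$ bits of long term memory and the universal learner has $n\cdot l(n)/\delta$ bits, then the infimum of the achievable factors is exactly

$$1+\frac{\delta}{\log_2(2-2^{-\delta})}.$$

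The lower bound needs no unproven assumption and also holds for noncomputable learners. The exact factor for probabilistic learners is determined as well.

## 1 Introduction

In next value learning (NV-learning) a machine sees the values of a function $f$ in their natural order and has to predict each of them in advance. It succeeds if it errs only finitely often. Barzdins and Freivalds [1] identified the learnable classes as the subclasses of uniformly recursive families. Kaufmann and Stephan [9] combined this criterion with the limited memory model of Freivalds, Kinber and Smith [6]. Their main result [9, Theorem 2.1] says that a class of $\{0,1\}$-valued functions is learnable with polynomial working space and long term memory iff it is uniformly in PSPACE. In particular, one learner with polynomial bounds succeeds wherever any learner with given polynomial bounds does.

That theorem gives no information about functions on which infinitely many errors are unavoidable, however rare they may be. Its learner abandons a hypothesis at the first error. The present work asks for a learner which is nearly as good as each competitor on *every* function.

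The model is the following. All functions to be predicted are $\{0,1\}$-valued and all logarithms are binary. The size $n=|x|$ of a number $x$ is its number of binary digits.

- **Long term memory.** At argument $x$ a learner holds a binary string $j_x$, where $j_0$ is empty. It computes its prediction from $x$ and $j_x$. Then it computes $j_{x+1}$ from $x$, $j_x$ and $f(x)$. It has long term memory $l$ if $j_x$ never has more than $l(|x|)$ bits.
- **Working space.** This is the space used by these two computations. It is erased after each of them. The family of all learners with long term memory $l(n)$ and working space $O(s(n))$ is denoted by $\mathcal C(l,s)$.
- **Number of errors.** The number of $y<x$ at which the learner $M$ predicts $f(y)$ wrongly is $\mathrm{err}_M(f,x)$. A learner $U$ is *$r$-competitive* for a family if for each $M$ in the family there is a constant $c_M$ with
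$$\mathrm{err}_U(f,x)\le r\cdot \mathrm{err}_M(f,x)+c_M\qquad\text{for all } f \text{ and } x.$$

In [9] the value $f(x)$ is delivered one stage later. This changes the memory by at most one bit, for which all estimates below leave room. Resource bounds are required on all functions. A learner which keeps polynomial bounds only on some functions can be cut off without changing its behaviour on them.

Without memory bounds, competitive prediction is well understood. The weighted majority algorithm of Littlestone and Warmuth [14] approaches the factor 2, and its probabilistic relatives [2, 25] approach the factor 1. Universal predictors were given by Feder, Merhav and Gutman [5] for finite automata, by Vovk [26] for time bounded forecasters and by Leshem [12] for primitive recursive ones. These results do not restrict the memory to a polynomial in $n$, which is polylogarithmic in the number of values seen.

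Several other approaches do restrict the memory. Meron and Feder [17] compare finite-state predictors with constant and Markov predictors. Sharan, Kakade, Liang and Valiant [21] show that a short window of the past suffices to predict a hidden Markov model with a small additive error per step, and they determine the necessary window length. Kosoy [10] gives efficient predictors for sequences of low stringological complexity. Tradeoffs between memory and regret for prediction with expert advice are proved in [19, 22, 27]. There the advice is supplied from outside, so the learner does not have to maintain the states of the experts.

In the present setting these states are the main difficulty. A universal learner cannot run all competitors from the beginning. When it takes up a new one, it has already forgotten the data which determine the memory of that competitor. It has to find this memory by making errors, and it may lose track of it again and again.

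Section 2 states the exact cost of this effect, constructs the optimal learner and derives the extension of the theorem of Kaufmann and Stephan. Section 3 proves the matching lower bound. Section 4 treats probabilistic learners. Known tools are credited where they are used.

## 2 Competitive NV-Learning and PSPACE

The main result says that competitive learning is possible in polynomial space. It requires a long term memory which is larger than that of the competitors by a factor of order $n$, and the constant in this factor determines the competitive ratio. For $\delta>0$ let

$$\rho(\delta)=1+\frac{\delta}{\log(2-2^{-\delta})}.$$

The denominator is strictly concave and has value 0 and slope 1 at 0. So $\rho$ is strictly increasing and tends to 2 as $\delta\to0$. Also $\rho(\delta)>1+\delta$.

**Theorem 2.1** *Let $l\le s$ be nonconstant polynomials with natural coefficients and let $\delta,r>0$.*

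(a) *If $r>\rho(\delta)$, then some learner with long term memory $n\cdot l(n)/\delta$ and polynomial working space is $r$-competitive for $\mathcal C(l,s)$.*

(b) *Let $r<\rho(\delta)$ and let $U$ be any learner, computable or not, whose long term memory is at most $n\cdot l(n)/\delta$ for almost all $n$. Then there are a function $f$ and a learner $M\in\mathcal C(l,l)$ such that $\mathrm{err}_U(f,x)-r\cdot\mathrm{err}_M(f,x)$ is unbounded from above. Moreover, $M$ uses polynomial time per argument.*

Both parts use the following parametrization. For $0<\beta<1$ put

$$a=\log\frac2{1+\beta},\qquad c=\log\frac1\beta .$$

As $\beta$ grows, $c-a=\log\frac{1+\beta}{2\beta}$ decreases continuously from $\infty$ to 0. Substitution gives

$$\rho(c-a)=c/a. \tag{1}$$

**Proof of (a)** The learner $U$ cuts the arguments into consecutive windows. In each window it runs the weighted majority algorithm [14] over the competitors together with all their possible memories at the start of the window. The weights are never stored. They are recomputed from a record in which only one kind of error is expensive. These errors also reduce the weights most strongly, and this pays for starting the next window.

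*Parameters.* By (1) there is a rational $\beta$ with $c-a>\delta$ and $c/a<r$. Choose rationals $\mu\in(0,\frac12)$ and $\delta'$ and an integer $C\ge1$ such that

$$\delta<\delta'<c'-a,\qquad (c+2/C)/a\le r,\qquad\text{where } c'=-\log(\beta+(1-\beta)\mu).$$

Put $Q(n)=C\,l(n)$ and $v(n)=2^{-Q(n)-l(n)-1}\beta^{Q(n)}$. Since $l(n)\ge n$, there is an integer multiple $R\ge Q$ of $l$ with

$$2^{-R(n)}+\beta^{R(n)}\le 4^{-n}\beta\, v(n)\qquad\text{for all } n\ge1. \tag{2}$$

Let $M_1,M_2,\ldots$ be a standard list of all programs for learners in which each occurs infinitely often. A computation of $M_i$ is cut off if it uses more than $i\cdot s(n)$ bits, cycles, or returns an inadmissible prediction or a memory which violates the bound $l$. Its result is then 0 or the empty string, respectively. So $M_i$ can be simulated in space polynomial in $i$ and $n$, and every member of $\mathcal C(l,s)$ behaves like some $M_i$.

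*The algorithm.* Consider a window which starts at $u$. A *candidate* is a pair $(i,j)$ where $i\ge1$ and $j$ has at most $l(|u|)$ bits. It stands for $M_i$ started at $u$ with memory $j$. If it makes $k$ errors on $[u,y)$, then its *weight* at $y$ is

$$2^{-i-l(|u|)-1}\beta^k .$$

The candidate is a *witness* at $y$ if $i,k\le Q(|y|)$. It is a *voter* at $y$ if $i,k\le R(|y|)$. Let $W_y\le1$ be the weight of all candidates and $V_y$ that of the voters.

The long term memory of $U$ holds $u$, a bit string and a list. The last two are empty when a window starts. At argument $y$ the learner does the following.

> Predict the value backed by the larger weight of voters, and 0 in case of a tie.
>
> Call $y$ *contested* if each value is backed by voters of weight at least $\mu V_y$. In this case append $f(y)$ to the bit string.
>
> Call $y$ a *surprise* if it is not contested and the majority is wrong. In this case append $y$ to the list.
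>
> If the list has at least $l(|y+1|)/\delta'$ entries, or if there is no witness at $y+1$, then start a new window at $y+1$.

The first window starts at a constant $x_0$ fixed below. Before it, $U$ predicts 0 and has empty memory.

Let $y$ lie in a window and $n=|y|$. Then the list has fewer than $l(n)/\delta'$ entries when $y$ is reached, and there is a witness at $y$. Hence $V_y\ge v(n)$. Let $\theta_y$ be the fraction of $V_y$ which predicts wrongly and put

$$\Delta_y=-\log(1-(1-\beta)\theta_y).$$

The candidates which do not vote have total weight at most $2^{-R(n)}+\beta^{R(n)}$. From (2) and $2^{-\Delta_y}\ge\beta$ one gets

$$W_{y+1}\le 2^{-\Delta_y}V_y+4^{-n}\beta V_y\le(1+4^{-n})\,2^{-\Delta_y}W_y .$$

Since $\sum_y4^{-|y|}\le1$, every initial part $[u,x)$ of a window satisfies

$$\sum_{u\le y<x}\Delta_y\le 2-\log W_x. \tag{3}$$

Here $W_x$ refers to the candidates of this window, also if the next window starts at $x$.

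*Long term memory.* If $x$ lies in the window and $n=|x|$, then $W_x\ge v(n)$. So the sum in (3) is $O(l(n))$. Each contested argument contributes at least the positive constant $-\log(1-(1-\beta)\mu)$ to it. Thus the bit string has length $O(l(n))$. The number $u$ and each entry of the list take $n$ bits. Including the lengths needed to separate the parts, the memory has at most

$$n\cdot l(n)/\delta'+O(l(n))$$

bits, uniformly in $f$ and $u$. Since $\delta'>\delta$, this is at most $n\cdot l(n)/\delta$ for all $x\ge x_0$ if $x_0$ is large enough.

*Working space.* A *summary* at $y$ consists of a witness at $y$ and the positions of its errors on $[u,y)$. For $y\le x+1$ it has $O(n\cdot l(n))$ bits. From a summary one can generate $f(u),\ldots,f(y-1)$ in order, in polynomial space and as often as needed: run the witness and invert its prediction at the listed positions.

At argument $x$ the learner replays the window. For $y=u,u+1,\ldots,x$ it keeps one summary at $y$, starting with a trivial one, and performs these steps.

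1. It feeds the generated values to each candidate with $i\le R(|y|)$, one candidate after the other. This yields the number of errors of the candidate and its prediction at $y$. The weights of the voters are rationals with a common denominator of $O(l(n))$ bits, so they can be added exactly. This determines the majority and whether $y$ is contested.
2. It obtains $f(y)$. If $y<x$ is contested, then $f(y)$ is the next unread bit of the bit string. If $y<x$ is not contested, then $f(y)$ differs from the majority iff $y$ is on the list. If $y=x$, then the value arrives after the prediction.
3. It can now generate $f(u),\ldots,f(y)$. It tries all candidates with $i\le Q(|y+1|)$ in order to find a summary at $y+1$, which replaces the old one. For $y<x$ the search succeeds. For $y=x$ it decides whether a witness at $x+1$ exists.

All steps reuse the same space, which is polynomial in $n$.

*Number of errors.* Fix a competitor $M=M_i$. For an initial part $I=[u,x)$ of a window, let $e(I)$, $z(I)$ and $k(I)$ count the errors of $U$, the surprises and the errors of $M$.

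An error of $U$ has $\theta_y\ge\frac12$ and hence $\Delta_y\ge a$. A surprise is an error with $\theta_y>1-\mu$ and hence $\Delta_y\ge c'$. One candidate consists of $i$ and the true memory of $M$ at $u$, and its weight is at most $W_x$. So (3) gives

$$a\,e(I)+(c'-a)\,z(I)\le c\,k(I)+l(|u|)+i+3. \tag{4}$$

Suppose that a window $I'$ precedes $I$ and that $|u|$ exceeds a suitable constant depending on $i$. If $I'$ ended because of its list, then $z(I')\ge l(|u|)/\delta'$. Otherwise the candidate of $I'$ which represents $M$ is not a witness at $u$. Since $i\le Q(|u|)$, this means $k(I')>C\,l(|u|)$. As $c'-a>\delta'$, both cases yield

$$l(|u|)+i+3\le(c'-a)\,z(I')+\tfrac2C\,k(I'). \tag{5}$$

Now add (4) over all windows below a given $x$, cutting the last one at $x$, and apply (5). The terms with $z$ on the right are covered by those on the left. The first window and the windows with small $|u|$, for which (5) is not available, contribute a constant independent of $f$ and $x$. So do the arguments below $x_0$. Therefore

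$$a\cdot\mathrm{err}_U(f,x)\le(c+2/C)\cdot\mathrm{err}_M(f,x)+O(1),$$

and $U$ is $r$-competitive. ∎

Say that $f$ is *computable in space $p$ with $e$ corrections* if some $M\in\mathcal C(p,p)$ satisfies $\mathrm{err}_M(f,x)\le e(x)$ for all $x$. Such an $M$ is a program written for the single function $f$. It prints the values in order and is overruled at most $e(x)$ times below $x$. The next result says that, at every error rate, a class is learnable as soon as its members have such individual programs within a common space bound.

Recall that a class is *uniformly in* PSPACE if it is contained in a family $f_0,f_1,\ldots$ where $f_i(x)$ is computable from $i$ and $x$ in space polynomial in $|i|+|x|$.

**Corollary 2.2** *Let $S$ be a class and let an arbitrary function $e_f\ge1$ be given for each $f\in S$. The following are equivalent, where the constants may depend on $f$.*

(i) *One learner with polynomial long term memory and working space makes $O(e_f(x))$ errors below $x$ on every $f\in S$.*

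(ii) *There is a polynomial $p$ such that every $f\in S$ is computable in space $p$ with $O(e_f)$ corrections.*

*If all $e_f$ are constant, then* (ii) *holds iff $S$ is uniformly in* PSPACE. *So this case is* [9, Theorem 2.1].

**Proof** The learner in (i) is a program as in (ii) for every $f\in S$. The converse is Theorem 2.1(a) with $l=s=p$, after enlarging $p$ if necessary.

The last statement follows the argument in [9]. If $S$ is uniformly in PSPACE, then all its members are computable in space $O(p(n))$ for one polynomial $p$, and they need no corrections. Conversely, let $f$ need only finitely many corrections. Build them into the program and run it from 0 to $x$ on its own output. This computes $f(x)$ in space $O(p(n))$. All functions computable in this space occur in the family which runs the $i$-th program, with padding allowed, within space $|i|\cdot p(n)$ and outputs 0 on failure. ∎

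The limit 2 of $\rho$ cannot be lowered by any amount of memory, for a familiar reason. Every learner errs everywhere on some function, while one of the two constant predictors is right on at least half of each initial segment. At the other end, Theorem 2.1(b) shows that long term memory $o(n\cdot l(n))$ permits no constant factor at all. This contrasts with the case of finitely many errors, where $n$ bits suffice for every $l$ [9].

## 3 The Lower Bound

The competitor in Theorem 2.1(b) holds a short secret. Once for each size $n$, the function presents a message which is slightly too long for the memory of $U$. The message is coded in the positions of isolated ones, so reading it costs only about one error per $n$ bits. From the message and its secret the competitor extracts a new secret and a key. The key then helps it on a stretch where $U$ is always wrong.

Renewing a key from a long public string is the idea of Maurer's bounded storage model [16]. The use of extractors for this purpose goes back to Nisan and Zuckerman [18], Lu [15] and Vadhan [24]. Errors as carriers of information appear in the work of Gossner, Hernández and Neyman [7], and the connection between error bounds and codes appears in [3]. To reach the exact constant, the key has to fill almost all of the competitor's memory. So the extractor must be computable in place and its seed must be short.

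The first tool is the known existence of good linear covering codes [4]. Here $H$ is the binary entropy function.

**Lemma 3.1** *For $0<p<\frac12$ and $\varepsilon>0$ there is an injective linear map $E:\{0,1\}^g\to\{0,1\}^h$ with $1\le g\le(1-H(p)+\varepsilon)h$ such that every word of length $h$ has Hamming distance at most $ph$ from its range.*

**Proof** A ball of radius $ph$ covers a fraction $\alpha=2^{-(1-H(p)+o(1))h}$ of all words. If the balls around a subspace leave a fraction $\zeta$ uncovered, then adjoining a random generator leaves $\zeta^2$ uncovered on average. So $g=\lceil\log(h/\alpha)\rceil$ suitable generators leave at most $(1-\alpha)^{2^g}<2^{-h}$ uncovered, that is, no word. Take $h$ large and extend their span to dimension $g$ if necessary. ∎

Fix $\delta>0$, $p\in(0,\frac12)$, $\varepsilon\in(0,1)$ and a map $E$ as in the lemma. Choose a rational $\tau$, a positive integer $d$ and a power of two $t$ with

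$$\frac1\delta<\tau\le\frac{1+\varepsilon}\delta,\qquad \frac{d-14}{d+13}>1-\varepsilon,\qquad t>3d^2 .$$

These are constants. The following quantities depend on $n$, which is assumed to be large. Here $l$ stands for $l(n)$.

$$
\begin{aligned}
&L=nl/\delta, && K=\lceil\tau l\rceil, && \nu=n-\lceil\sqrt n\,\rceil,\\
&N=K\nu, && b=\lfloor l/(d^2+13d)\rfloor, && m=d^2b,\\
&K'=t\lceil m/\nu\rceil,\quad && k=\lfloor(d^2-14d)b/g\rfloor,\quad && q=kh .
\end{aligned}
$$

Let $B$ be the least number of the form $2\cdot3^i$ with $B\ge2b$, so that $B\le6b$. Let $D=\lceil\sqrt{N/B}\,\rceil$. Then

$$b,K,q=\Theta(l),\qquad K'=o(l),\qquad D=O(\sqrt n),\qquad N-L=\Omega(nl).$$

Furthermore $q/K$ converges to a limit

$$\lambda\ge\frac{(1-\varepsilon)\,\delta}{(1+\varepsilon)(1-H(p)+\varepsilon)}. \tag{6}$$

For such $B$ the polynomial $T^B+T^{B/2}+1$ is irreducible over $\mathrm{GF}(2)$ [13]. Let $F$ be the resulting field with $2^B$ elements and let $\pi:F\to\{0,1\}^b$ select the first $b$ coordinates. A word $w\in\{0,1\}^N$, padded with zeros, lists the coefficients of a polynomial $P_w(X,Y)$ over $F$ of degree less than $D$ in each variable. A *seed* is a tuple $\omega=(z,u_1,\ldots,u_d,v_1,\ldots,v_d)\in F^{2d+1}$. Define

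$$\mathrm{Ext}_\omega(w)=\big(\pi(z\cdot P_w(u_i,v_j))\big)_{1\le i,j\le d}\in\{0,1\}^m .$$

This map is $\mathrm{GF}(2)$-linear in $w$. It is a simple variant of the extractors of Trevisan [23] and of Raz, Reingold and Vadhan [20]. Its analysis combines their hybrid argument with the proof of the leftover hash lemma [8].

**Lemma 3.2** *For all large $n$ the following holds. Let $w$ be uniform on a set $A\subseteq\{0,1\}^N$ with $|A|\ge2^{N-1}$, and let $\varphi$ take at most $2^{L+1}$ values on $A$. Let $\omega$ be a uniform seed and $Z$ a uniform string of $m$ bits, with $w,\omega,Z$ independent. Then the statistical distance between $(\omega,\varphi(w),\mathrm{Ext}_\omega(w))$ and $(\omega,\varphi(w),Z)$ is at most $\gamma_n=2^{-b/3}$.*

**Proof** Consider the entry $(i,j)$ and fix all parts of the seed except $\omega'=(z,u_i,v_j)$. Let $\psi(w)$ consist of $\varphi(w)$, the polynomials $P_w(u_{i'},Y)$ for $i'\ne i$ and the polynomials $P_w(X,v_{j'})$ for $j'\ne j$. The map $\psi$ does not depend on $\omega'$. Together, $\psi(w)$ and $\omega'$ determine all entries other than $(i,j)$. Since $dDB=O(\sqrt n\,l)$ and $N-L=\Omega(nl)$, the number of values of $\psi$ is at most

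$$2^{L+1+2dDB}\le2^{-2b}|A| . \tag{7}$$

For $w\ne w'$, the polynomial $P_w-P_{w'}$ vanishes at the random point $(u_i,v_j)$ with probability at most $2D\cdot2^{-B}$. If it does not vanish, then the two entries coincide with probability $2^{-b}$ over $z$. So if $w$ is uniform on a fibre $A'$ of $\psi$, the collision probability of the entry, averaged over $\omega'$, is at most

$$1/|A'|+2^{-b}+2D\cdot2^{-2b}.$$

By the Cauchy–Schwarz inequality, a distribution on $\{0,1\}^b$ with collision probability $\chi$ has distance at most $\sqrt{2^b\chi-1}$ from the uniform one. The fibre $A'$ has probability $|A'|/|A|$, so by (7) the mean of $1/|A'|$ is at most $2^{-2b}$. By concavity of the square root, the entry conditioned on $\omega$ and $\psi(w)$ has mean distance at most $\sqrt{(2D+1)2^{-b}}$ from uniform.

Thus replacing this entry by an independent uniform one changes the joint distribution of $\omega$, $\varphi(w)$ and all entries by at most this amount. The same is true if some other entries have been replaced already. Replacing all entries in turn gives a distance of at most $d^2\sqrt{(2D+1)2^{-b}}$. This is below $2^{-b/3}$ for large $n$, because $b=\Omega(n)$. ∎

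**The competitors.** Fix a large $n_0$. The functions considered are 0 on all arguments of size less than $n_0$. For $n\ge n_0$, *phase $n$* consists of the $2^{n-1}$ arguments of size $n$. A *slot* is an interval of $2^\nu$ arguments on which $f$ takes the value 1 exactly once. The offset of this 1 within the slot spells a string of $\nu$ bits. A phase has four consecutive parts:

1. $K$ message slots, which spell a word $w\in\{0,1\}^N$;
2. $K'$ mask slots, which spell $t$ masks $\alpha_1,\ldots,\alpha_t\in\{0,1\}^m$, each padded to a multiple of $\nu$ bits;
3. $q$ test arguments;
4. the remaining arguments, on which $f$ is 0.

These parts fit, since $(K+K')2^\nu+q<2^{n-1}$ for large $n$.

A *secret* for phase $n$ is a pair $(\omega,i)$ of a seed and a number $i\in\{1,\ldots,t\}$. Secrets are identified with the binary strings of length $(2d+1)B+\log t$, which is at most $13db$ for large $n$. For each secret $\xi$ of phase $n_0$, the learner $M_\xi$ has $\xi$ in its program. Before phase $n_0$ it predicts 0 with empty memory. It enters each phase with a secret $(\omega,i)$, the first one being $\xi$, and with a register of $m$ zeros.

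> In the slots, predict 0. On seeing a 1, read its offset from the current argument and add its contribution to the register modulo 2, so that after all slots the register holds $\mathrm{Ext}_\omega(w)+\alpha_i$.
>
> Read the first $kg$ bits of the register as the *key* $\kappa_1\ldots\kappa_k$, with blocks of $g$ bits. On the test arguments predict $E(\kappa_1)\ldots E(\kappa_k)$.
>
> On the remaining arguments predict 0. At the end of the phase, take the next secret from the bits following the key and clear the register.

At least $14db$ bits follow the key. They suffice for the next secret because $b(n+1)/b(n)\to1$. The long term memory has at most $(d^2+13d)b\le l$ bits.

By linearity, the contribution of a message slot is a sum of at most $\nu$ values of $\mathrm{Ext}_\omega$ at unit vectors. Each of them is obtained by evaluating one monomial at $d^2$ points. A mask slot contributes a piece of $\alpha_i$ or nothing. So $M_\xi$ works in space $O(l)$ and polynomial time, and it belongs to $\mathcal C(l,l)$.

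**Proof of Theorem 2.1(b)** Choose $\beta$ with $c-a=\delta$ and put $p=\beta/(1+\beta)$. Then $1-H(p)=a-pc$. For $\lambda_0=\delta/(1-H(p))$ it follows that

$$\frac{1+\lambda_0}{1+p\lambda_0}=\frac{a-pc+\delta}{a-pc+p\delta}=\frac{(1-p)c}{(1-p)a}=\rho(\delta).$$

The function $(1+\lambda)/(1+p\lambda)$ is continuous and increasing. So by (6) one can choose $\varepsilon$ small and then $n_0$ large such that

$$K+q\ge r\,(K+K'+pq)+1\qquad\text{for all } n\ge n_0. \tag{8}$$

Let $n_0$ also be so large that the preceding estimates and the memory bound of $U$ hold from $n_0$ on.

Consider pairs which consist of a first secret $\xi$ and an initial segment of a function of the above form, ending just before phase $n$. Call such a pair *good at $n$* if in each completed phase $U$ makes at least $K+q$ errors and $M_\xi$ makes at most $K+K'+pq$ errors. The following claim is shown by induction.

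> For every $n\ge n_0$ there is a memory content $\sigma_n$ with this property: for every secret of phase $n$, some pair which is good at $n$ leaves $U$ with memory $\sigma_n$ and the competitor with that secret.

For $n=n_0$ take the segment of zeros with every $\xi$. Now let $\sigma_n$ be given and start $U$ on phase $n$ with this memory.

*The message.* Given the earlier slots, $U$ predicts at most one content of a slot without error. Let $A$ be the set of messages for which $U$ errs in every message slot. Then $|A|\ge(2^\nu-1)^K\ge2^{N-1}$, since $n$ is large. Let $\varphi(w)$ be the memory of $U$ after the message slots. It takes at most $2^{L+1}$ values. By Lemma 3.2 and averaging, there are a seed $\omega$ and a fibre $A'\subseteq A$ of $\varphi$ such that

$$G=\{\mathrm{Ext}_\omega(w):w\in A'\}$$

misses at most a fraction $\gamma_n$ of $\{0,1\}^m$.

*The masks.* This step is Lautemann's covering argument [11]. For independent uniform masks, a given string lies in none of the sets $G+\alpha_i$ with probability at most $\gamma_n^t$. Since $2^m\gamma_n^t=2^{(d^2-t/3)b}<1$, the masks can be fixed such that

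$$(G+\alpha_1)\cup\ldots\cup(G+\alpha_t)=\{0,1\}^m. \tag{9}$$

*The test.* After these masks, $U$ has the same memory for all $w\in A'$. Choose the test values one by one such that $U$ errs on each of them. By Lemma 3.1 there is a key whose encoding differs from these values in at most $pq$ places. Let $\sigma_{n+1}$ be the memory of $U$ at the end of the phase. It does not depend on $w\in A'$.

Now let any secret of phase $n+1$ be given. Choose a register content which begins with the key just found, followed by this secret. By (9) it equals $\mathrm{Ext}_\omega(w)+\alpha_i$ for some $w\in A'$ and some $i$. By the induction hypothesis, some good pair leaves $U$ with $\sigma_n$ and the competitor with $(\omega,i)$. Extend it by the message $w$, the chosen masks, the chosen test values and the final zeros. In this phase $U$ makes at least $K+q$ errors. The competitor errs once per slot and at most $pq$ times in the test. It ends with the given secret, while $U$ ends with $\sigma_{n+1}$. This proves the claim.

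Ordered by extension, the good pairs form an infinite, finitely branching forest with finitely many roots. By König's Lemma there is an infinite branch. It defines a first secret $\xi$ and a function $f$. By (8), the difference $\mathrm{err}_U(f,x)-r\cdot\mathrm{err}_{M_\xi}(f,x)$ grows by at least 1 over every phase. ∎

## 4 Probabilistic NV-Learning

A probabilistic learner may toss coins for its predictions and for its updates. It has to respect its resource bounds for all outcomes. The function $f$ does not depend on the coins, and $\mathrm{err}_U$ now denotes the expected number of errors. The competitors remain deterministic. Coins remove the barrier at 2, but a memory of order $n\cdot l(n)$ is still needed.

**Theorem 4.1** *For probabilistic $U$, both parts of Theorem 2.1 hold with $\rho$ replaced by*

$$\rho^*(\delta)=1+\frac{\delta}{2\log\big(1+\sqrt{1-2^{-\delta}}\,\big)}.$$

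**Proof** The quantity $c-2a=\log\frac{(1+\beta)^2}{4\beta}$ also decreases continuously from $\infty$ to 0. If it equals $\delta$, then $\sqrt{1-2^{-\delta}}=\frac{1-\beta}{1+\beta}$. Hence

$$\rho^*(c-2a)=c/(2a).$$

(a): Choose the parameters as in Section 2, with $2a$ in place of $a$. Keep the windows and the memory updates, which still refer to the majority of the voters. Only the output is changed, following the rule of [2, 25]. The function

$$\Gamma(\theta)=\frac{-\log(1-(1-\beta)\theta)}{2a}$$

is increasing and convex, with $\Gamma(0)=0$ and $\Gamma(\frac12)=\frac12$. Thus $1-\Gamma(\theta)\le\Gamma(1-\theta)$. If the minority has the share $\theta\le\frac12$ of $V_y$, then $U$ follows the minority with probability $\Gamma(\theta)$. This probability is approximated within $4^{-n}$ by a dyadic number, which is possible in polynomial space.

Whether the majority is right or wrong, the probability of an error at $y$ is at most $\Delta_y/(2a)+4^{-n}$. At a surprise it is at most 1, while $\Delta_y\ge c'$. So the expected number $e(I)$ of errors satisfies

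$$2a\,e(I)+(c'-2a)\,z(I)\le c\,k(I)+l(|u|)+i+5 .$$

This replaces (4). Inequality (5) and the summation carry over with $2a$ for $a$ and $i+5$ for $i+3$.

(b): Choose $\beta$ with $c-2a=\delta$. Put $p=\beta/(1+\beta)$ and $\lambda_0=\delta/(1-H(p))$. Then

$$\frac{1+\lambda_0/2}{1+p\lambda_0}=\frac{a-pc+\delta/2}{a-pc+p\delta}=\frac{c}{2a}=\rho^*(\delta).$$

The function $(1+\lambda/2)/(1+p\lambda)$ is increasing, since $p<\frac12$. The series $\sum_n\gamma_n$ converges. So one can choose $r'>r$, then $\varepsilon$ and then $n_0$ such that, with $\eta=\sum_{n\ge n_0}\gamma_n$,

$$(1-2^{-\nu})K+(\tfrac12-\eta)\,q\ge r'(K+K'+pq)\qquad\text{for all } n\ge n_0. \tag{10}$$

Use the competitors of Section 3 with a uniform first secret $\xi$ and the following random function $f$. Fix in each coset of the range of $E$ one word of Hamming weight at most $ph$. In each phase the message is uniform and all masks are zero. Each test block is the prediction $E(\kappa_j)$ of $M_\xi$ plus an independent, uniformly chosen coset representative. Then $M_\xi$ always makes at most $K+K'+pq$ errors per phase. If the key is uniform, then so is the string of test values.

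Fix all coins of $U$, so that it becomes a deterministic learner. Suppose first that at the start of phase $n$ the secret is uniform and independent of the memory of $U$. Condition on this memory and apply Lemma 3.2, with $A=\{0,1\}^N$ and with $\varphi(w)$ the memory after all slots. It shows that after the slots the pair (memory of $U$, register) is within distance $\gamma_n$ of a pair whose register is uniform and independent of the memory.

For such an ideal pair, the test values and the next secret are uniform, and these two and the memory of $U$ are mutually independent. So $U$ makes $q/2$ test errors on average. Its memory at the end of the phase depends only on its memory after the slots and on the test values. Hence the next secret is independent of it.

The supposition is true for phase $n_0$. At each of the points considered, the further course of the process depends only on the two memories and on fresh randomness, so statistical distances cannot grow by continuing the process. By induction, the distance from an ideal pair is therefore at most $\eta$ in every phase. Thus $U$ makes at least $(\frac12-\eta)q$ test errors per phase on average. In each message slot it errs with probability at least $1-2^{-\nu}$. Both bounds remain true after averaging over the coins.

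For given $\xi$ and $f$, count the test errors of $U$ and the message slots with an error of $U$ in the phases up to $n$. Let $X_n$ be the expectation of this count over the coins, divided by the sum $S_n$ of $K+K'+pq$ over the same phases. Then $0\le X_n\le1/p$, and (10) gives $\mathbf E[X_n]\ge r'$. Fatou's Lemma, applied to $1/p-X_n$, yields $\mathbf E[\limsup X_n]\ge r'$. So some $\xi$ and $f$ satisfy $\limsup X_n\ge r'>r$. For them

$$\mathrm{err}_U(f,2^n)-r\cdot\mathrm{err}_{M_\xi}(f,2^n)\ge(X_n-r)S_n ,$$

which is unbounded since $S_n\to\infty$. ∎

Table 1 gives some rounded values of the two thresholds. The theorems decide every factor above or below a threshold. They leave open whether the threshold itself is attained.

| long term memory | deterministic | probabilistic |
|---|---|---|
| $o(n\cdot l(n))$ | no constant factor | no constant factor |
| $n\cdot l(n)/4$ | 5.19 | 3.05 |
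| $n\cdot l(n)$ | 2.71 | 1.65 |
| $4n\cdot l(n)$ | 2.17 | 1.26 |
| $\omega(n\cdot l(n))$ | 2 | 1 |

Table 1: Infimum of the competitive ratios against $\mathcal C(l,s)$
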